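# Minimax rate of Bayesian prediction for low-rank processes: Optimal rate without conditioning or mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the prediction of a stochastic process from one trajectory when its Hankel matrix has rank at most $r$. This class contains hidden Markov models, observable operator models and quantum hidden Markov models. For an alphabet of size $\ell$, $r\ge3$ and $n\ge \ell r^2(1+\log_\ell r)^2$, we show that the minimax regret and redundancy are of order $\ell r^2\log(1+n/(\ell r^2))$. For stationary processes, the minimax risk of predicting the next symbol is of this order divided by $n$. Bayesian prediction attains these rates without knowing $r$, and no conditioning or mixing assumption is needed. For a quantum memory of dimension $d$, the risk is eventually of order $\ell d^4\log(n)/n$. Nevertheless, $\ell d^2$ observations, up to logarithmic factors, already suffice for any fixed accuracy.

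## 1 Introduction

Low-rank modeling is a standard way to describe a sequence with long memory by a few parameters. The probabilities of past and future strings are arranged in the *Hankel matrix*, which is assumed to have low rank. Hidden Markov models (HMMs) have this property. So do observable operator models (Jaeger, 2000), predictive state representations (Littman et al., 2001), and processes generated by a finite quantum memory (Monras et al., 2010).

The usual estimators for these models are spectral, and their guarantees deteriorate with the smallest nonzero singular value of a block of the Hankel matrix (Hsu et al., 2012). For HMMs, Han et al. (2024) showed that prediction needs neither such conditioning nor mixing, and they obtained the optimal rate. Their bound encodes the hidden path together with the observations. A low-rank process, however, may have no finite hidden chain (Jaeger, 2000) and no finite-dimensional quantum memory (Fanizza et al., 2024). Its probabilities are then sums of signed terms, and there is no hidden path to encode.

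We ask for the optimal rate when low rank is the only structural assumption. For $n$ slightly larger than $\ell r^2$, the answer is
$$
\inf_{\hat q}\ \sup_{P}\ \mathrm E\,\mathrm{KL}\big(P(\cdot|X^n)\,\|\,\hat q(\cdot|X^n)\big)\ \asymp\ \frac{\ell r^2}{n}\log\Big(1+\frac{n}{\ell r^2}\Big),
$$
where $P$ ranges over all stationary processes of rank at most $r$. The analysis has three further features.

- The underlying regret bound holds for *every individual sequence*, so the model may be misspecified.
- One prior works for all ranks and all sample sizes.
- Quantum processes of memory dimension $d$ can be predicted from about $\ell d^2$ observations. General processes with the same rank bound $d^2$ require about $\ell d^4$.

We are not aware of an earlier minimax rate for either class.

## 2 Problem Settings

Let $\Sigma=\{0,\dots,\ell-1\}$ with $\ell\ge2$. A *process* is a function $P$ from finite words to $[0,1]$ such that $P(\emptyset)=1$ and $P(w)=\sum_aP(wa)$. Thus $P(w)$ is the probability that $X_1,X_2,\dots$ begins with $w$. We write $X^n=(X_1,\dots,X_n)$ and $X_i^j=(X_i,\dots,X_j)$.

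The *rank* of $P$ is the rank of the infinite matrix $(P(uv))_{u,v}$. Let $\mathcal P_r$ be the set of processes of rank at most $r$. It is compact under pointwise convergence, because the rank constraint is the vanishing of minors.

For a class $\mathcal P$, we consider the regret, the redundancy and the prediction risk:
$$
\mathrm{Reg}_n=\inf_Q\sup_{P\in\mathcal P}\max_{x\in\Sigma^n}\log\frac{P(x)}{Q(x)},\qquad
\mathrm{Red}_n=\inf_Q\sup_{P\in\mathcal P}\mathrm E_P\log\frac{P(X^n)}{Q(X^n)},
$$
$$
\mathrm{Risk}_n=\inf_{\hat q}\sup_{P\in\mathcal P\text{ stationary}}\mathrm E_P\,\mathrm{KL}\big(P(\cdot|X^n)\,\|\,\hat q(\cdot|X^n)\big).
$$
Here $Q$ is any process, and $P(\cdot|X^n)$ is the conditional law of $X_{n+1}$. Words with $P(x)=0$ are ignored. Clearly $\mathrm{Red}_n\le\mathrm{Reg}_n$. Logarithms are natural, and $c,C$ denote positive universal constants.

**Example 1. Hidden Markov models.** A machine with $r$ states moves from $i$ to $j$ and emits $a$ with probability $T_a(i,j)$. With initial law $\alpha$, we have $P(x)=\alpha^\top T_{x_1}\cdots T_{x_n}\mathbf 1$, so $P\in\mathcal P_r$. In the usual HMM, $T_a(i,j)$ factorizes into a transition probability and an emission probability.

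**Example 2. Quantum hidden Markov models.** Let $\Lambda_a$ $(a\in\Sigma)$ be completely positive maps on $d\times d$ complex matrices whose sum preserves the trace. Let $\rho$ be a density matrix, and put
$$P(x)=\mathrm{Tr}[\Lambda_{x_n}\circ\cdots\circ\Lambda_{x_1}(\rho)].$$
We denote this class by $\mathcal Q_d$. It contains the machines of Example 1 with $d$ states. Since Hermitian matrices form a real space of dimension $d^2$, we have $\mathcal Q_d\subseteq\mathcal P_{d^2}$.

## 3 Bayesian predictors

A prior on processes defines a mixture $Q$, and the Bayes prediction after $w$ is $Q(a|w)=Q(wa)/Q(w)$. We use two priors. The first is explicit, and the second gives the sharp logarithmic factor.

**Gaussian prior.** For $\theta=(\alpha,(T_a)_a)$ with $\alpha\in\mathbb R^k$ and $T_a\in\mathbb R^{k\times k}$, let
$$
W_\theta(x_1\cdots x_t)=\alpha^\top T_{x_1}\cdots T_{x_t}\mathbf 1,\qquad
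Q_\theta(a|w)=\frac{|W_\theta(wa)|}{\sum_{a'}|W_\theta(wa')|}.
$$
The uniform law is used when the denominator vanishes. Every $\theta$ therefore defines a process. Draw $k\geq1$ with probability $1/(k(k+1))$, and then draw all entries of $\theta$ independently from $N(0,1)$. The resulting mixture is $Q^{\mathrm G}$.

**Spanner prior.** We use the following classical form of Auerbach's lemma (see Awerbuch and Kleinberg, 2008).

**Lemma 1.** *Let $\mathcal F$ be a compact set spanning a real vector space of finite dimension $N\geq1$. There are $f_1,\dots,f_N\in\mathcal F$, called a spanner, such that every $f\in\mathcal F$ equals $\sum_ic_if_i$ with $|c_i|\le1$. If the elements of $\mathcal F$ are nonnegative functions, then $f\le\sum_if_i$ pointwise.*

Apply the lemma to the restrictions of $\mathcal P_r$ to $\Sigma^n$. Let $Q_{n,r}$ be the uniform mixture of processes in $\mathcal P_r$ whose restrictions form a spanner. We set
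$$
Q^{\mathrm S}=\sum_{n,r\ge1}\frac{Q_{n,r}}{n(n+1)\,r(r+1)}.
$$

## 4 Convergence rate analysis

The rates are expressed through
$$
D=\ell r^2,\qquad b=1+\frac{\log r}{\log\ell},\qquad
\varphi_D(m)=m\log\Big(1+\frac Dm\Big)+D\log\Big(1+\frac mD\Big).
$$
The function $\varphi$ increases in both arguments and satisfies $\varphi_{tD}(tm)=t\varphi_D(m)$. The ratio $\varphi_D(m)/m$ decreases in $m$. For integers, $\log\binom{m+D}{m}\le\varphi_D(m)$. With $u=\min(m,D)$ and $v=\max(m,D)$,
$$
u\log(1+v/u)\le\varphi_D(m)\le u+u\log(1+v/u).\tag{1}
$$

### 4.1 Cumulative predictive accuracy

**Theorem 1.** *For all $n,r\ge1$, $P\in\mathcal P_r$ and $x\in\Sigma^n$,*
$$\log\frac{P(x)}{Q^{\mathrm G}(x)}\le 2D\log(19nD).$$

**Theorem 2.** *For the same $n,r,P,x$,*
$$
\log\frac{P(x)}{Q_{n,r}(x)}\le\log\binom{n+D-1}{n}\le\varphi_D(n),\qquad
\log\frac{P(x)}{Q^{\mathrm S}(x)}\le5\varphi_D(n).
$$

Both proofs are in Appendix A. Theorem 1 bounds the prior mass of parameters that dominate $P$. For given $n$ and $r$, the same proof applies to a uniform prior on a grid of mesh $1/(nD)$ in $[-2,2]$. This gives regret $O(D\log(nD))$ with $(nD)^{O(D)}$ arithmetic operations, which is polynomial in $n$ for fixed $r$ and $\ell$.

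Theorem 2 improves $\log(nD)$ to order $\log(1+n/D)$ when $n\ge D$. It uses only the facts that the likelihood is nonnegative and is a polynomial of degree $n$ in $D$ variables. The size of these variables plays no role, which explains why no condition number appears.

### 4.2 Next-symbol predictive accuracy

Following Han et al. (2021, 2024), we average the Bayes prediction over the length of the context:
$$
\hat q(\cdot|X^n)=\frac1{n+1}\sum_{t=0}^nQ(\cdot|X_{n-t+1}^n).
$$

**Theorem 3.** *For every stationary $P\in\mathcal P_r$ and every process $Q$,*
$$
\mathrm E\,\mathrm{KL}\big(P(\cdot|X^n)\,\|\,\hat q(\cdot|X^n)\big)\le\frac1{n+1}\Big(\mathrm E\log\frac{P(X^{n+1})}{Q(X^{n+1})}+\log r\Big).
$$
*For $Q=Q^{\mathrm S}$, the right side is at most $6\varphi_D(n)/n$.*

The proof is in Appendix B. The process may mix arbitrarily slowly and need not be ergodic.

### 4.3 Optimality

**Theorem 4.** *If $r\ge3$ and $n\ge16b$, then*
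$$
\min\{\mathrm{Red}_n(\mathcal P_r),\ n\,\mathrm{Risk}_n(\mathcal P_r)\}\ge c\,\varphi_D(n/b).
$$
*This holds already for the machines of Example 1.*

**Corollary 1.** *Let $r\ge3$, $n\ge16b$ and $\delta>0$. For $\mathcal P_r$, each of $\mathrm{Reg}_n$, $\mathrm{Red}_n$ and $n\,\mathrm{Risk}_n$ has order*

1. *$D\log(1+n/D)$, if $n\ge Db^2$;*
2. *$\varphi_D(n)$, if $\ell\ge r^\delta$;*
3. *$n\log\ell$, if $n\le D^{1-\delta}$.*

*The constants are universal in the first case and depend only on $\delta$ in the others.*

See Appendix C for the proofs. If the alphabet is polynomially large in the rank, the rate is thus determined for all $n$ beyond a constant. For smaller alphabets, a window around $n=D$ remains. There our upper and lower bounds differ by a factor of at most $Cb$.

### 4.4 Quantum memory

**Theorem 5.** *Let $d\ge3$.*

*(a) If $n\ge\ell d^2$, then*
$$
\mathrm{Reg}_n(\mathcal Q_d)\le10(\ell d^2)^{1/3}n^{2/3}\log(n+1),\qquad
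\mathrm{Risk}_n(\mathcal Q_d)\le C\Big(\frac{\ell d^2}{n}\Big)^{1/3}\log n.
$$

*(b) If $n\ge\ell^2d^{26}$, then $\mathrm{Reg}_n$, $\mathrm{Red}_n$ and $n\,\mathrm{Risk}_n$ for $\mathcal Q_d$ are all of order $\ell d^4\log n$.*

The proof is in Appendix D. Part (b) shows that order $\ell d^4$ parameters must eventually be learned. Part (a) shows that prediction becomes accurate much earlier.

The threshold $\ell d^2$ is optimal up to logarithmic factors in the sample size and accuracy. Indeed, for $d\ge6$, Theorem 4 gives $\mathrm{Risk}_n(\mathcal Q_d)\ge c/\log d$ at $n=\ell d^2$. For the larger class $\mathcal P_{d^2}$, the same lower bound still holds at $n=\ell d^4$.

### 4.5 Actions and time-varying operators

Consider episodes of length $H$ with $A$ possible actions at each step. A model $M(o,a)$ is the probability of the observations $o\in\Sigma^H$ when the actions $a$ are imposed. The law of $o_1,\dots,o_h$ depends only on $a_1,\dots,a_h$. The model has rank at most $r$ if, for each $h$, the matrix of $M$ with rows $(o,a)_{\le h}$ and columns $(o,a)_{>h}$ has rank at most $r$.

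**Theorem 6.** *For each $m\ge1$, there are models $M_1,\dots,M_N$ of rank at most $r$ such that, for every model $M$ of rank at most $r$ and any $m$ episodes,*
$$
\prod_{i=1}^mM(o^i,a^i)\le e^{H\varphi_{AD}(m)}\cdot\frac1N\sum_{j=1}^N\prod_{i=1}^mM_j(o^i,a^i).
$$

The proof is in Appendix A. Action probabilities cancel from likelihood ratios. Hence the Bayes predictor has logarithmic-loss regret at most $H\varphi_{AD}(m)$ under any adaptive choice of policies.

## 5 Related works

The closest work is Han et al. (2024). For usual HMMs with $r$ states and sufficiently large $n$, they obtained the optimal risk
$$
\frac{r\ell}{n}\log\frac{n}{r\ell}+\frac{r^2}{n}\log\frac{n}{r^2}.
$$
Redundancy bounds for HMMs also appear in Gassiat and Boucheron (2003). Theorem 2 needs no hidden chain, and Theorem 4 shows that the effective dimension rises from $r\ell+r^2$ to $\ell r^2$. We take two devices from Han et al. (2021, 2024): the reduction of prediction to compression, and the use of a long-lived state in lower bounds. The role of the mutual information between past and future was also studied by Sharan et al. (2018).

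For predictive state representations, Liu et al. (2023) bounded the bracketing entropy by $H^2A\ell r^2$ up to logarithmic factors, without conditioning assumptions. That bound is vacuous for a single long trajectory. For episodes, Theorem 6 reduces the resulting logarithmic-loss regret from quadratic to linear in $H$.

Theorem 1 is close in technique to such bracketing arguments. Spanners of conditional futures are also used for learning with conditional queries (Mahajan et al., 2023; Liu and Moitra, 2025). Gaussian factors with a prior on the rank, analyzed through the prior mass near a bounded factorization, were used for tensor regression by Suzuki (2014).

The two ingredients of Theorem 2 have precedents in quantum information. Storable information is bounded by linear dimension in general probabilistic theories (Matsumoto and Kimura, 2018). Homogeneous matrix product states span a space of polynomial dimension (Navascués and Vértesi, 2018). The domination we obtain by combining these facts resembles the postselection inequality of Christandl et al. (2009). Random reduction of the number of Kraus operators was studied by Lancien and Winter (2017). Theorem 5 uses such a reduction to control a log-likelihood rather than a norm.

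## 6 Conclusion and discussions

We determined the minimax regret, redundancy and prediction risk for low-rank processes up to constants, in the ranges of Corollary 1. One prior attains the rates for all ranks. We also found the large-sample rate for quantum memory and showed that accurate prediction starts at a much smaller sample size.

Three questions remain. We have not closed the gap near $n=\ell r^2$ for small alphabets. We do not know the quantum rate between the regimes of Theorem 5, and we do not claim that the exponent $1/3$ is optimal. Finally, the spanner prior is defined by an existence argument, and the grid predictor takes time exponential in $D$. Computational hardness is already known for HMMs under standard conjectures (Han et al., 2024), so it would be useful to identify tractable subclasses.

## Appendix A. Proofs of Lemma 1 and Theorems 1, 2 and 6

### A.1 Proof of Lemma 1

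Fix coordinates and choose $f_1,\dots,f_N\in\mathcal F$ maximizing $|\det(f_1,\dots,f_N)|$. The maximum exists and is positive. By Cramer's rule, $c_i$ is the determinant with $f_i$ replaced by $f$, divided by the maximizing determinant. Hence $|c_i|\le1$. ∎

### A.2 Proof of Theorem 1

The bound increases with $r$, so we may assume that $P$ has rank exactly $r$.

*Step 1. A bounded representation.* Let $V$ be the span of the functions $P(w\,\cdot)$. It has dimension $r$ and is invariant under the shifts $S_af=f(a\,\cdot)$. This is the usual linear realization (Carlyle and Paz, 1971).

Let $\mathcal S\subset V$ be the closure of $\{P(w\,\cdot)/P(w):P(w)>0\}$. It is a compact set of processes. For $R\in\mathcal S$, either $R(a)=0$ and $S_aR=0$, or $S_aR/R(a)\in\mathcal S$. The latter assertion follows by taking limits.

Choose a spanner $R_1,\dots,R_r$ of $\mathcal S$ as the basis of $V$, and write coordinates as row vectors. Let $\alpha^\top$ represent $P$, and let $T_a$ represent $S_a$. Evaluation at the empty word is $v\mapsto v\mathbf1$. Thus
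$$
P(x)=\alpha^\top T_{x_1}\cdots T_{x_n}\mathbf1,\qquad \sum_aT_a\mathbf1=\mathbf1,
$$
and all entries of $\alpha$ and $T_a$ lie in $[-1,1]$. The convex cone $\mathcal C$ generated by $\mathcal S$ satisfies
$$
\mathbb R^r_+\subseteq\mathcal C,\qquad \mathcal CT_a\subseteq\mathcal C,\qquad |v_i|\le v\mathbf1\quad(v\in\mathcal C).\tag{2}
$$

*Step 2. A box of dominating parameters.* Put $\eta=1/(2nr\ell)$. Consider $\theta=(\alpha+z,(T_a+E_a)_a)$, where $z\in[0,1/r]^r$ and every entry of $E_a$ lies in $[\eta-\eta/r,\eta+\eta/r]$. For $v\in\mathcal C$, (2) gives $\|v\|_1\le r\,v\mathbf1$, and therefore
$$
0\le(vE_a)_j\le2\eta\,v\mathbf1.\tag{3}
$$
In particular, $vE_a\in\mathcal C$.

Let $v_w$ and $\tilde v_w$ be the original and perturbed row vectors after the word $w$. We have
$$\tilde v_{wa}-v_{wa}=(\tilde v_w-v_w)T_a+\tilde v_wE_a.$$
By induction, both $\tilde v_w$ and $\tilde v_w-v_w$ belong to $\mathcal C$. Hence $W_\theta(w)\ge P(w)\ge0$. By (3),
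$$
\sum_aW_\theta(wa)\le(1+2\eta r\ell)W_\theta(w)=(1+1/n)W_\theta(w).
$$
Also $W_\theta(\emptyset)\le2$. Multiplying the conditional probabilities along a word $x\in\Sigma^n$ with $P(x)>0$ gives
$$
Q_\theta(x)\ge\frac{W_\theta(x)}{2(1+1/n)^n}\ge\frac{P(x)}{2e}.
$$

*Step 3. Prior mass.* The box has $D$ sides of length $1/(nD)$ and $r$ sides of length $1/r$. All its coordinates lie in $[-2,2]$, where the standard Gaussian density exceeds $1/19$. Consequently,
$$
\log\frac{P(x)}{Q^{\mathrm G}(x)}\le D\log(19nD)+r\log(19r)+\log\big(2e\,r(r+1)\big).
$$
Since $D\ge2r^2$, each of the last two terms is at most $\frac D2\log(19nD)$. ∎

### A.3 Proof of Theorem 2

In Step 1 above, choose instead a basis of $V$ consisting of processes, the first of which is $P$. Pad the matrices with zeros if the rank is less than $r$. Every $P\in\mathcal P_r$ then has the form
$$
P(x)=e_1^\top T_{x_1}\cdots T_{x_n}\mathbf1=\sum_\mu \mu(T)\,c_\mu(x)\qquad(x\in\Sigma^n).
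$$
Here $\mu$ ranges over the monomials of degree $n$ in the $D$ matrix entries, and the functions $c_\mu$ do not depend on $P$.

The restrictions of $\mathcal P_r$ to $\Sigma^n$ therefore span a space of dimension $N\le\binom{n+D-1}{n}$. Lemma 1 gives $P(x)\le NQ_{n,r}(x)$, which is the first claim.

Passing to $Q^{\mathrm S}$ costs at most $2\log(n+1)+2\log(r+1)$. This is at most $4\varphi_D(n)$, because $\binom{n+D}{n}\ge\max(n,D)+1$. ∎

### A.4 Proof of Theorem 6

A tensor whose successive unfoldings have rank at most $r$ has a tensor-train factorization with inner dimensions at most $r$ (Oseledets, 2011, Theorem 2.1). Thus
$$M(o,a)=T^{(1)}_{o_1,a_1}\cdots T^{(H)}_{o_H,a_H},$$
where, after padding to fixed sizes, each family $T^{(h)}$ has at most $AD$ entries.

The product over $m$ episodes is homogeneous of degree $m$ in each family. These products form a compact set of nonnegative functions, and their span has dimension at most $\binom{m+AD-1}{m}^H$. Lemma 1 finishes the proof. ∎

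## Appendix B. Proof of Theorem 3

The conditional laws of $X_{n+1}^{2n+1}$ given $X^n$ span a space of dimension at most $r$. By Lemma 1, all of them are bounded by $rR$ for one probability distribution $R$. Mutual information is at most the average divergence from any fixed law, so
$$I(X^n;X_{n+1}^{2n+1})\le\log r.$$

Write $\mathrm H$ for entropy and put $h_t=\mathrm H(X_{t+1}|X^t)$. By stationarity, $h_t$ is nonincreasing. Thus $\mathrm H(X_{n+1}^{2n+1}|X^n)\le(n+1)h_n$, and
$$
\sum_{t=0}^n(h_t-h_n)=\mathrm H(X^{n+1})-(n+1)h_n\le I(X^n;X_{n+1}^{2n+1})\le\log r.
$$
By convexity of $-\log$ and stationarity, the risk of $\hat q$ is at most
$$
\frac1{n+1}\sum_{t=0}^n\Big(\mathrm E[-\log Q(X_{t+1}|X^t)]-h_n\Big)
=\frac1{n+1}\Big(\mathrm E\log\frac{P(X^{n+1})}{Q(X^{n+1})}+\sum_{t=0}^n(h_t-h_n)\Big).
$$
This proves the first claim. The second follows from Theorem 2, the inequality $\log r\le\varphi_D(n+1)$, and the monotonicity of $\varphi_D(m)/m$. ∎

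## Appendix C. Proofs of Theorem 4 and Corollary 1

*Step 1. Embedding independent words.* Let $\mathcal W\subseteq\Sigma^{B-1}$, where $B\geq2$ and $n\ge4B$. Let $p$ be a random distribution on $\mathcal W$. Given $p$, let $Z_1,Z_2,\dots$ be independent words with law $p$. Put $m=\lfloor n/B\rfloor-1\ge n/(2B)$.

Consider a machine with two distinguished states.

- In the *idle* state, with probability $1-1/n$, it emits $0$ and stays idle. Otherwise it emits $1$, then a fresh word, and becomes active.
- In the *active* state, with probability $B/n$, it emits $0$ and becomes idle. Otherwise it emits $1$, then a fresh word, and is active again.

We use its stationary version for the risk. For the redundancy, we use the version that starts active and never becomes idle. We claim that any class containing these processes satisfies
$$
\mathrm{Red}_n\ge I(p;Z^m),\qquad \mathrm{Risk}_n\ge\frac{I(p;Z^m)}{22n}.\tag{4}
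$$

In the second version, $X^n$ determines $Z^m$. The average redundancy of any $Q$ is at least $I(p;X^n)$, which proves the first inequality.

For the second inequality, record whether the machine is idle, active, or at one of the $B-1$ positions inside a word. This is an irreducible Markov chain whose law does not depend on $p$. Its stationary law gives mass $1/2$ to the idle state and $1/(2B)$ to each other position.

For $B\le t\le n-1$, define
$$
\mathcal E_t=\{X_1=\dots=X_t=0,\ \ X_{t+1+jB}=1\text{ for all }j\ge0\text{ with }t+1+jB\le n\}.
$$
These events are disjoint and are determined by $X^n$. For every $p$,
$$
P_p(\mathcal E_t)\ge\frac12\Big(1-\frac1n\Big)^{n-1}\frac1n\Big(1-\frac Bn\Big)^{n/B}\ge\frac1{8en}\ge\frac1{22n}.
$$
After $B$ consecutive zeros the machine is certainly idle. On $\mathcal E_t$, the observations therefore determine where all later words begin.

Let $Y_1,Y_2,\dots$ be the symbols of these words, concatenated without the separating ones. For each $i\le m(B-1)$, there is a distinct $t\in[B,n-1]$ such that $X_{n+1}=Y_i$ on $\mathcal E_t$. Given this event, the words are still independent with law $p$, and $X^n$ is in one-to-one correspondence with $Y^{i-1}$. Also, $P_p(\cdot|X^n)$ is the law of $Y_i$ given $p$ and $Y^{i-1}$.

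The conditional risk of any predictor on this event, averaged over the prior, is thus at least $I(p;Y_i|Y^{i-1})$. We multiply by the uniform lower bound $1/(22n)$ and sum over $i$. The chain rule gives (4).

*Step 2. Generating many words with few states.* Suppose $r\ge5$. Put
$$
s_0=\lfloor(r-1)/4\rfloor,\qquad j=\lfloor\log_\ell s_0\rfloor,\qquad q=\lfloor s_0/\ell^j\rfloor,\qquad s=q\ell^j.
$$
Then $1\le q<\ell$ and $r/16\le s\le s_0$. Let $\mathcal W$ consist of the words $uav$ with
$$u\in\{0,\dots,q-1\}\times\Sigma^j,\qquad a\in\Sigma,\qquad v\in\Sigma^j\times\{0,\dots,q-1\}.$$
There are $K=\ell s^2\ge D/256$ such words, and $B=2j+4\le4b$.

Any law $p$ on $\mathcal W$ can be generated as follows. Emit $u$ one symbol at a time, storing the current prefix. Then draw $(a,v)$ from $p(\cdot|u)$, emit $a$, and store only $v$. Finally emit $v$, storing the remaining suffix.

There are at most $2s$ prefixes, including the empty one, and at most $2s-1$ nonempty suffixes. With the idle and active states, the machine has at most $4s+1\le r$ states. For $r\in\{3,4\}$, take $\mathcal W=\Sigma$ and $B=2$. This uses three states and satisfies the same bounds on $K$ and $B$.

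*Step 3. Conclusion.* Since $n\ge16b\ge4B$, (4) applies. Lemma 3 in Appendix E supplies a prior with
$$
I(p;Z^m)\ge c\,\varphi_K(m)\ge c\,\varphi_{D/256}\big(n/(8b)\big)\ge\frac c{256}\varphi_D(n/b).
$$
This proves Theorem 4.

For Corollary 1, the upper bounds come from Theorems 2 and 3 and from the uniform predictor. The lower bounds follow from Theorem 4 and (1).

1. If $n\ge Db^2$, then $\varphi_D(n/b)\ge D\log(1+\sqrt{n/D})\ge\frac D2\log(1+n/D)$.
2. If $\ell\ge r^\delta$, then $b\le1+1/\delta$ and $\varphi_D(n/b)\ge\varphi_D(n)/b$.
3. If $n\le D^{1-\delta}$, then $\varphi_D(n/b)\ge(n/b)\,\delta\log D\ge\delta n\log\ell$. ∎

## Appendix D. Quantum memory (Proof of Theorem 5)

### D.1 Proof of part (a)

Put $k=\lceil(n/(\ell d^2))^{1/3}\rceil$ and $m=\lceil n/k\rceil$. Pointwise domination passes to marginals, so it suffices to bound the regret at length $mk$. Fix $P\in\mathcal Q_d$ and a word $x$ of that length with $P(x)>0$. Split $x$ into blocks $w^1,\dots,w^m$ of length $k$.

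*Step 1. Separating the blocks.* For $w\in\Sigma^k$, let $W(w)=\mathrm{Tr}[\Lambda_{w_k}\circ\dots\circ\Lambda_{w_1}(I)]$. Every positive semidefinite $\sigma$ satisfies $\sigma\preceq\mathrm{Tr}[\sigma]I$. Applying this at the start of each block, and using trace preservation, gives
$$
P(x)\le\prod_{i=1}^mW(w^i),\qquad\sum_wW(w)=d.\tag{5}
$$

*Step 2. Reducing the number of Kraus operators.* Write $\Lambda_a(\sigma)=\sum_iK_{a,i}\sigma K_{a,i}^*$. For $1\le t,j\le k$, define
$$
G_{t,a,j}=\sum_ig_{t,a,j,i}K_{a,i},\qquad
\tilde\Lambda_{t,a}(\sigma)=\frac1k\sum_{j=1}^kG_{t,a,j}\,\sigma\,G_{t,a,j}^*,
$$
where the $g$'s are independent standard complex Gaussians. Then $\mathrm E\tilde\Lambda_{t,a}=\Lambda_a$.

Let $W_t(w)$ be $W(w)$ with its first $t$ maps replaced by $\tilde\Lambda_{1,w_1},\dots,\tilde\Lambda_{t,w_t}$. Fix $w$ with $W(w)>0$, and condition on the Gaussians with first index less than $t$. There are fixed matrices $F,\sigma\succeq0$ such that
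$$
W_t(w)=\frac1k\sum_{j=1}^k\big\|F^{1/2}G_{t,w_t,j}\,\sigma^{1/2}\big\|_{\mathrm F}^2.
$$
Each summand is the same positive semidefinite Hermitian form, evaluated at an independent Gaussian vector. The trace of this form is $W_{t-1}(w)$.

Diagonalizing the form shows that $W_t(w)/W_{t-1}(w)$ is a convex combination of variables with law $\mathrm{Gamma}(k,1)/k$. In particular, it is almost surely positive. By concavity of the logarithm,
$$
\mathrm E\log\frac{W_t(w)}{W_{t-1}(w)}\ge\psi(k)-\log k\ge-\frac1k,
$$
where $\psi$ is the digamma function. Summing over $t$ gives $\mathrm E\log W_k(w)\ge\log W(w)-1$.

Let $Z=\sum_wW_k(w)$. Then $\mathrm EZ=d$, so $\mathrm E\log Z\le\log d$. By (5), the random product distribution $R=(W_k/Z)^{\otimes m}$ satisfies
$$\mathrm E\log R(x)\ge\log P(x)-m(1+\log d).$$
Hence some realization of the matrices $G$ gives
$$
P(x)\le(ed)^mR(x).\tag{6}
$$

*Step 3. Dimension of the span.* Let $\mathcal R$ be the set of distributions $R$ obtained from arbitrary complex matrices $G_{t,a,j}$ with $Z>0$. This set depends on neither $P$ nor $x$.

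For each $t$, the quantity $Z^mR(x)$ is homogeneous of degree $m$ in the $k\ell d^2$ entries of $(G_{t,a,j})_{a,j}$. It is also homogeneous of degree $m$ in their conjugates. The factor $Z^m$ does not depend on $x$, so it does not affect the span. Real functions have the same linear dimension over $\mathbb R$ as over $\mathbb C$. Counting monomials therefore gives
$$\dim\operatorname{span}\mathcal R\le(m+1)^{2k^2\ell d^2}.$$

Apply Lemma 1 to the closure of $\mathcal R$ and use (6). We obtain
$$
\mathrm{Reg}_n(\mathcal Q_d)\le2k^2\ell d^2\log(m+1)+m(1+\log d).
$$
Here $k\le2(n/(\ell d^2))^{1/3}$, $m\le\min(n,2n/k)$ and $1+\log d\le\log(n+1)$. These inequalities give the regret bound. Theorem 3 with $r=d^2$ gives the risk bound. ∎

### D.2 Proof of part (b)

The upper bounds follow from $\mathcal Q_d\subseteq\mathcal P_{d^2}$. For the lower bounds, we generate the words of Appendix C with a quantum memory.

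*Step 1. The machine.* Let $s=2^j$ be the largest power of two with $8s-5\le d$. Then $d/16\le s\le d/3$. For $(y,z)\in\{0,1\}^2$, take the pure qubit state with Bloch vector
$$\big((-1)^y,(-1)^z,(-1)^{y+z}\big)/\sqrt3.$$
For $u\in\{0,1\}^{2j}$, let $\rho_u$ be the corresponding product state of $j$ qubits. Since $\sum_u\rho_u=sI$, the operators $\rho_v/s$ form a product measurement.

A word $uav$ is generated in three stages.

1. Emit a uniform $u$ bit by bit, preparing $\rho_u$ one qubit at a time.
2. Apply an instrument $(\Gamma_a)_a$, that is, completely positive maps with trace-preserving sum, and emit its outcome $a$.
3. Perform the measurement $(\rho_v/s)_v$ one qubit at a time, emitting $v$ bit by bit.

The memory is the direct sum of the spaces needed at the different positions. Each step first measures the position.

Preparing qubit $i$ takes two steps, with spaces of dimensions $2^{i-1}$ and $2^i$; the second holds one stored bit. The instrument needs dimension $s$. Measuring one of $i$ remaining qubits takes two steps, each with a space of dimension $2^i$. Including the idle and active states, the total dimension is
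$$3(s-1)+s+4(s-1)+2=8s-5\le d.$$
The resulting trace-preserving map has a fixed density matrix, which gives the stationary version. Thus (4) applies with $K=\ell s^4$ words and $B=4j+2\le4s$.

*Step 2. The available word distributions.* Let $f_a(u,v)$ be real functions with $\sum_af_a=0$ and $|f_a|\le s^{-4}$. Let $\sigma,\tau$ range over the Pauli matrices on $j$ qubits. The $s^4$ functions
$$(u,v)\mapsto\mathrm{Tr}[\sigma\rho_u]\,\mathrm{Tr}[\tau\rho_v]$$
are the Walsh characters multiplied by factors of at least $3^{-j}\ge s^{-2}$. Let $c_{a,\sigma,\tau}$ be the coefficients of $f_a$ in this basis. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{\sigma,\tau}|c_{a,\sigma,\tau}|\le s^4\|f_a\|_\infty\le1.$$

Define
$$
\Gamma_a(\rho)=\frac1{\ell s}\Big(\mathrm{Tr}[\rho]\,I+\sum_{\sigma,\tau}c_{a,\sigma,\tau}\,\mathrm{Tr}[\sigma\rho]\,\tau\Big).
$$
Its Choi matrix is a positive multiple of $I+\sum c_{a,\sigma,\tau}\,\sigma^\top\otimes\tau$, which is positive semidefinite. Hence $\Gamma_a$ is completely positive. The sum over $a$ preserves the trace because $\sum_ac_{a,\sigma,\tau}=0$. The word distribution is
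$$
p(uav)=s^{-2}\,\mathrm{Tr}\big[(\rho_v/s)\,\Gamma_a(\rho_u)\big]=\frac{1+f_a(u,v)}{K}.
$$

*Step 3. Information.* For each $(u,v)$, form $\lfloor\ell/2\rfloor$ disjoint pairs of words that differ only in $a$. There are at least $K/3$ pairs. By Step 2, every distribution in Lemma 2 with these pairs and $\eta=s^{-4}$ is available. Since $m\ge n/(8s)$,
$$
I(p;Z^m)\ge\frac K6\log\frac{n}{24\ell s^{13}}\ge\frac K6\log\frac n{\ell d^{13}}\ge\frac K{12}\log n.
$$
Together with (4) and $K\ge\ell(d/16)^4$, this proves the claim. ∎

## Appendix E. Auxiliary lemmas

Here $p$ is a random distribution on $K\ge2$ points. Given $p$, the variables $Z_1,\dots,Z_m$ are independent with law $p$. Estimates of this kind are standard (see Orlitsky and Santhanam, 2004), and we prove the forms used above.

**Lemma 2.** *Fix $K'$ disjoint pairs of points and $0<\eta\le1$. Give the points of pair $i$ the probabilities $(1\pm\theta_i)/K$, where the $\theta_i$ are independent and uniform on $[-\eta,\eta]$. Give every other point probability $1/K$. Then*
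$$I(p;Z^m)\ge\frac{K'}2\log\frac{\eta^2m}{3K}.$$

*Proof.* Let $N_i^\pm$ be the counts of the two points of pair $i$. The estimator $\hat\theta_i=K(N_i^+-N_i^-)/(2m)$ is unbiased, and its variance is at most $K/(2m)$. The $\theta_i$ are independent, and a Gaussian maximizes differential entropy for a given second moment. Hence
$$
I(p;Z^m)\ge\sum_iI(\theta_i;\hat\theta_i)\ge K'\Big(\log(2\eta)-\frac12\log\frac{\pi eK}{m}\Big).
$$
Finally, $4/(\pi e)>1/3$. ∎

**Lemma 3.** *For every $m\ge1$, there is a prior with $I(p;Z^m)\ge c\,\varphi_K(m)$.*

*Proof.* If $m\ge9K$, Lemma 2 with $\eta=1$ and $K'=\lfloor K/2\rfloor$ gives $I(p;Z^m)\ge\frac K{12}\log(m/K)$.

If $m\le K/2$, form $m$ disjoint groups of size $g=\lfloor K/m\rfloor\ge2$. Select one point uniformly and independently from each group, and let $p$ be uniform on the selected points. The sequence of sampled groups is independent of $p$, and each group that appears reveals its selected point. The expected number of such groups is at least $m(1-1/e)$. Thus $I(p;Z^m)\ge\frac m2\log g$.

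If $K/2<m<9K$, use the preceding construction with $\lfloor K/2\rfloor$ observations and discard the rest. This gives $I(p;Z^m)\ge cK$.

In each case the claim follows from (1). ∎
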